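# Lifts with 7n States Bring Tight Mixed-Monotone Bounds Within ε of the Lyapunov Exponent for Generic Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every Lipschitz system has a tight decomposition function, yet the boxes it produces can grow exponentially faster than the reachable set. We show that, for generic smooth systems, a fixed number of auxiliary variables makes the excess exponent arbitrarily small. Let $X\subset\mathbb R^n$ be compact and forward invariant for a smooth nominal vector field whose equilibria and periodic orbits in $X$ are nonresonant. For every $\varepsilon>0$, one can append $6n$ Lipschitz functions of the state so that the boxes of the tight embedding system, as long as they are small, grow at a rate within $\varepsilon$ of the largest uniform Lyapunov exponent. Disturbances enter the estimate as a forcing term. The number of variables does not depend on $\varepsilon$, on the horizon, or on the dynamics, which may be chaotic. Without genericity, $4n$ smooth variables confine the excess, up to $\varepsilon$, to any neighborhood of the equilibria and short periodic orbits. We also show that nonsmooth variables are necessary: at an equilibrium with eigenvalue $\alpha+i\omega$, a differentiable lift with $N$ states has rate at least $\alpha+|\omega|\tan(\pi/2N)$. The results concern exponents; prefactors and admissible box sizes are not estimated.

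## I. Introduction

Mixed-monotone reachability encloses the trajectories of a system in a moving box, whose corners solve a monotone *embedding system*. Abate, Dutreix and Coogan [1] proved that this is possible for every Lipschitz vector field, and they identified the *tight* decomposition function, which gives the smallest boxes. Tightness, however, is optimality in fixed coordinates. For the harmonic oscillator the tight boxes grow like $e^t$, while the reachable set only rotates. This is the wrapping effect [2].

The usual remedies change the variables before embedding. Linear transformations are studied in [3], and redundant variables are appended in [4], [5]. These methods again produce an autonomous system, to which all the standard tools apply, but they carry no general guarantee on the growth rate. Linear transformations can fail even for a stable planar focus [6].

More is known outside this framework. One can use time-dependent coordinates [6], [7], or apply the discrete-time construction of [8] to the time-$T$ map with $T$ large; both need an external clock. Adapted metrics approach the Lyapunov exponent without a clock [9], but their balls are not boxes. We ask whether an autonomous embedding system can approach the true growth rate, and how many states it needs.

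Our main result, Theorem 1, shows that a lift with $7n$ states suffices. It assumes that the nominal vector field is smooth and that each equilibrium and periodic orbit in a compact forward invariant set is nonresonant, or hyperbolic with real spectrum. Small boxes then match any exponential bound on the separation of true trajectories, even a state-dependent one, to within $\varepsilon$. Thus the flow sits inside a monotone system, as in Smale's construction [10], and that system is barely more unstable along the flow than the flow itself. Theorem 2 needs no hypothesis on closed orbits. With $5n$ states, it gives the same rate outside any neighborhood of the equilibria and short periodic orbits.

Our second result, Theorem 3, shows that the Lipschitz setting of [1] matters. If an equilibrium has a nonreal eigenvalue whose real part is the Lyapunov exponent, differentiable lifts with $N$ states have an excess of order at least $1/N$. This order is attained when all closed orbits are hyperbolic.

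The proof builds a clock out of the state. One group of variables records where the trajectory will be at a future reference time. It suffers no wrapping while that time stays fixed. The reference time advances only near a rarely visited cross-section, and a second group holds the information during each advance. The key point is that each handover costs a constant that does not depend on the cross-section.

Several ingredients are borrowed. Lemma 2 is a variant of the tower constructions in [11], [12]. The spiral map used at closed orbits comes from the Lipschitz classification of linear flows [13]. The angle in Theorem 3 is the one found for nonnegative matrices in [14], and box widths are related to sup-norm contraction rates in [15].

## II. Notation

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and sup norms, and $\|\cdot\|$ and $\|\cdot\|_\infty$ for the induced matrix norms. A *box* is a set $B=[\underline z,\overline z]=\prod_j[\underline z_j,\overline z_j]$, and $\operatorname{wid}B=|\overline z-\underline z|_\infty$. Smooth means $C^\infty$, and $a^+=\max\{a,0\}$.

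For a flow $\varphi_t$ and a function $h$, put $\dot h(x)=\frac{d}{dt}h(\varphi_tx)|_{t=0}$. For $J\subset\mathbb R$, put $\varphi_J(K)=\bigcup_{t\in J}\varphi_t(K)$.

## III. Preliminaries

Consider
$$\dot x=F(x,w),\qquad x\in\mathbb R^n,\quad w\in\mathcal W, \tag{1}$$
with $n\ge2$, $\mathcal W$ compact and $F$ locally Lipschitz. Fix $w^\circ\in\mathcal W$ and assume that the nominal field $f=F(\cdot,w^\circ)$ is smooth. Let $\varphi_t$ be its flow, and let $X$ be compact with $\varphi_t(X)\subset X$ for $t\ge0$. Only a neighborhood of $X$ matters, so we take $F=0$ for large $|x|$.

A *variable* is a Lipschitz function $h:\mathbb R^n\to\mathbb R$ for which $\dot h$ exists and is Lipschitz.

**Definition 1.** A *lift with $N$ states* consists of a map $\psi(x)=(x,h_1(x),\dots,h_{N-n}(x))$, where the $h_j$ are variables, and a locally Lipschitz vector field $G$ on $\mathbb R^N$ with $G\circ\psi=\dot\psi$.

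If $x(t)$ solves (1), then $z=\psi(x(t))$ satisfies $\dot z=G(z)+\xi$ almost everywhere, with $|\xi|_\infty\le\Delta:=\operatorname{Lip}(\psi)\max|F-f|$. The tight decomposition function [1, Theorem 1] of this system gives the embedding system
$$\dot{\underline z}_j=\min_{z\in B,\ z_j=\underline z_j}G_j(z)-\Delta,\qquad \dot{\overline z}_j=\max_{z\in B,\ z_j=\overline z_j}G_j(z)+\Delta, \tag{2}$$
where $B=[\underline z,\overline z]$. By the comparison principle, $\psi(x(0))\in B(0)$ implies $\psi(x(t))\in B(t)$. The first $n$ coordinates of $B(t)$ therefore enclose the reachable set of (1).

Given a continuous $g:\mathbb R^n\to\mathbb R$ and a point $x$, write $I(s,t)=\int_s^tg(\varphi_ux)\,du$.

**Definition 2.** The function $g$ is a *growth bound*, with constant $C_0\ge1$, if
$$\|D\varphi_t(x)\|\le C_0e^{I(0,t)}\qquad(x\in X,\ t\ge0).$$
A lift has *rate* $g$ if there are $C,r>0$ such that, for all $x\in X$, all $\Delta\ge0$ and all boxes $B(0)\ni\psi(x)$, the solution of (2) satisfies
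$$\operatorname{wid}B(t)\le C\Big(e^{I(0,t)}\operatorname{wid}B(0)+\Delta\int_0^te^{I(s,t)}ds\Big) \tag{3}$$
for as long as the right side has not exceeded $r$.

Every rate is a growth bound. To see this, take $\Delta=0$, let $B(0)$ be the smallest box containing $\psi(x)$ and $\psi(y)$, and let $y\to x$. The infimum of the constant growth bounds is the largest uniform Lyapunov exponent
$$\lambda=\lim_{t\to\infty}\tfrac1t\log\max_X\|D\varphi_t\|.$$
So no lift has a constant rate below $\lambda$.

A *closed orbit* is an equilibrium or a periodic orbit. Its *spectrum* $(\nu_i)$ lists the eigenvalues of $Df$ or of the linearized Poincaré map, respectively. It is *nonresonant* if $\nu_i\ne\sum_jk_j\nu_j$, respectively $\nu_i\ne\prod_j\nu_j^{k_j}$, for every $i$ and every vector $k$ of nonnegative integers other than the $i$th unit vector. Such an orbit is hyperbolic and has simple spectrum. By Sternberg's theorem [16], the vector field, respectively the Poincaré map, is then locally smoothly conjugate to its linear part.

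**Assumption 1.** Every closed orbit in $X$ is nonresonant, or is hyperbolic with real spectrum.

This holds for a residual set of smooth vector fields. Indeed, by the Kupka–Smale theorem [17], closed orbits of bounded period in a fixed ball are generically hyperbolic and finite in number, and each of the countably many resonances is destroyed by a small perturbation.

Finally, let
$$P_T=\{x\in X:\ \varphi_tx=x\text{ for some }0<t\le T\}.$$
This set is invariant. It is compact, because $t$ can be taken in $[T/2,T]$.

## IV. Lifts With Nearly Optimal Rate

### A. From gauges to lifts

A *tangent* of $\psi$ at $x$ is a limit $(e,e')$ of the quotients
$$\frac{\big(\psi(y)-\psi(y'),\ \dot\psi(y)-\dot\psi(y')\big)}{|y-y'|}$$
along a sequence of pairs $y\ne y'$ tending to $x$. The tangents over a compact set form a compact set, which is invariant under $(e,e')\mapsto(-e,-e')$. The first $n$ entries of $e$ form a unit vector $v$. If $\psi_j$ is smooth, then $e_j=D\psi_j(x)v$ and $e_j'=D\dot\psi_j(x)v$.

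**Definition 3.** A *gauge* is a function $q(x,e)=\max_ja_j(x)|e_j|$, where the *weights* $a_j\ge0$ and their derivatives $\dot a_j$ are continuous. It has *slope* $\sigma$ at $x$ if every tangent at $x$ satisfies $q(x,e)>0$ and
$$a_je_j=q\quad\Longrightarrow\quad\dot a_je_j+a_je_j'\le\sigma(x)\,q .$$

For smooth variables we write $q(x,v)$ for $q(x,D\psi(x)v)$. The condition then says that $q(x,\cdot)$ is a norm and that the right derivative of $q(\varphi_tx,D\varphi_t(x)v)$ at $t=0$ is at most $\sigma(x)q(x,v)$.

**Remark 1.** Suppose $q$ has a continuous slope $\sigma$ on a compact set $Z$, and let $\eta>0$. Then $q$ has slope $\sigma+\eta$ on a neighborhood of $Z$, also after a sufficiently small positive constant is added to every weight. Otherwise, a limit of violating tangents would violate Definition 3 on $Z$.

**Lemma 1.** *If $\psi$ has a gauge with continuous slope $\sigma$ on $X$, then for every $\varepsilon>0$ there is $G$ such that $(\psi,G)$ is a lift with rate $\sigma+\varepsilon$.*

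*Proof.* Let $\eta=\varepsilon/4$. By Remark 1, we may take the weights positive and the slope to be $\sigma+\eta$. On the tangents over $X$, the function $\dot a_je_j+a_je_j'-(\sigma+2\eta)q$ is negative wherever the nonnegative function $q-a_je_j$ vanishes. By compactness and symmetry, there is $\Lambda>0$ such that
$$|(\dot a_j+\Lambda a_j)e_j+a_je_j'|<(\Lambda+\sigma+2\eta)\,q \tag{4}$$
for all these tangents and all $j$.

Fix $p\in X$. If $O_p$ is a small enough ball about $p$, the function
$$\psi(y)\mapsto(\dot a_j(p)+\Lambda a_j(p))\psi_j(y)+a_j(p)\dot\psi_j(y),\qquad y\in O_p,$$
has Lipschitz constant $\Lambda+\sigma(p)+2\eta$ for the norm $q(p,\cdot)$. If not, some tangent at $p$ would violate (4). A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [18]. Let $M_j$ be such an extension to $\mathbb R^N$, and set
$$G_j^p(z)=\frac{M_j(z)-(\dot a_j(p)+\Lambda a_j(p))z_j}{a_j(p)}.$$
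Then $G^p$ is Lipschitz and $G^p\circ\psi=\dot\psi$ on $O_p$. After shrinking $O_p$, continuity gives
$$\big|(\dot a_j+\Lambda a_j)e_j+a_j\big(G^p_j(\psi(x)+e)-\dot\psi_j(x)\big)\big|\le(\Lambda+\sigma+3\eta)\,q(x,e) \tag{5}$$
for all $x\in O_p\cap X$ and $e\in\mathbb R^N$, with coefficients evaluated at $x$.

Choose finitely many smooth $\chi_p\ge0$, compactly supported in $O_p$, whose sum is at most $1$ and equals $1$ near $X$. With $y$ denoting the first $n$ coordinates of $z$, put
$$G(z)=\sum_p\chi_p(y)G^p(z)+\Big(1-\sum_p\chi_p(y)\Big)\dot\psi(y).$$
Then $G\circ\psi=\dot\psi$. There is $r>0$ such that, for $x\in X$ and $|e|_\infty\le r$, the vector $G(\psi(x)+e)$ is a convex combination of vectors $G^p(\psi(x)+e)$ with $x\in O_p$. Hence (5) holds for $G$ in this range.

Let $a_{\min}$ and $a_{\max}$ bound the weights on $X$. Along $x_t=\varphi_tx$, let
$$\dot s=(\sigma(x_t)+\varepsilon)s+a_{\max}\Delta,\qquad s(0)>a_{\max}\operatorname{wid}B(0).$$
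Define the box $B^*(t)=\{\psi(x_t)+e:\ q(x_t,e)\le s(t)\}$. Initially its interior contains $B(0)$. On its upper $j$th face we have $a_je_j=q=s$. So, while $s\le ra_{\min}$, inequality (5) gives
$$G_j+\Delta<\frac d{dt}\Big(\psi_j(x_t)+\frac{s}{a_j(x_t)}\Big)$$
on that face. The lower faces are symmetric.

At a first contact, a face of $B(t)$ would lie in the corresponding face of $B^*(t)$. By (2) it would move outward strictly more slowly, which is impossible. Thus $\operatorname{wid}B(t)\le2s(t)/a_{\min}$. Letting $s(0)$ decrease to $a_{\max}\operatorname{wid}B(0)$ proves (3) with $C=2a_{\max}/a_{\min}$. ∎

### B. Away from short closed orbits

The first ingredient is a cross-section that trajectories meet regularly but rarely.

**Lemma 2.** *Let $S\ge1$, and let $K\subset X\setminus P_{2S+2}$ be compact. There are a smooth hypersurface $D$, a compact set $\Sigma\subset D$ and $b\in(0,1/10]$ such that:*

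1. *$(y,s)\mapsto\varphi_sy$ is a diffeomorphism of $D\times(-10b,10b)$ onto an open set;*
2. *every $x\in K$ reaches $\Sigma$ at some time in $[0,2S+4]$;*
3. *every trajectory meets $D$ at most $n+1$ times in any time interval of length $S$.*

*Proof.* Call a closed disc transverse to $f$ *long* if the flow map is injective on its product with $[-S-1,S+1]$. Subdiscs and flow images of long discs are long. Every point of $K_1=\varphi_{S+2}(K)$ is the center of a long disc. So there are finitely many long discs $D_i$ and compact sets $E_i\subset\operatorname{int}D_i$ such that each point of $K_1$ reaches $\bigcup E_i$ at a time $|t|\le1/2$.

We make the discs disjoint, one at a time. Let $Z$ be the union of those already treated. A trajectory meets $Z$ at finitely many times in $[0,1/2]$. Hence each $y\in E_i$ is the center of a subdisc whose time-$t$ image misses $Z$ for all $t$ in some open subinterval of $(0,1/2)$. Choose finitely many such subdiscs whose half-size copies cover $E_i$, and move them by distinct admissible times. Their images are disjoint because $D_i$ is long. These images replace $D_i$, and the images of the half-size copies replace $E_i$. In the end the discs are disjoint, and each point of $K_1$ reaches $\bigcup E_i$ at a time $|t|\le1$.

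Let $O_i=\varphi_{(-S-1,S+1)}(\operatorname{int}D_i)$. We inductively choose a smooth compactly supported $\rho_i:\operatorname{int}D_i\to[0,1]$, extended to $O_i$ to be constant along the flow, and a level $c_i\in(0,1)$. Put
$$\Sigma_i=\{y\in\operatorname{int}D_i:\rho_i\ge c_i\},\qquad C_i=\varphi_{[-S,S]}(\Sigma_i),$$
$$A_i=\{x\in O_i:\rho_i>c_i\},\qquad H_i=\{x\in O_i:\rho_i=c_i\}.$$
Then $C_i$ is compact, $A_i$ is open, and $C_i\subset A_i\cup H_i$. We maintain the property that, at each point $x$, the differentials $D\rho_j(x)$ with $x\in H_j$ are independent. In particular, no point lies in more than $n$ of the $H_j$.

At step $i$, each point of the compact set $E_i\setminus\bigcup_{j<i}A_j$ lies in at most $n$ of the sets $C_j$, $j<i$. The points with this property form an open set. Choose $\rho_i$ on $\operatorname{int}D_i$ to be supported in this open set and equal to $1$ on $E_i\setminus\bigcup_{j<i}A_j$. By Sard's theorem, choose $c_i$ to be a regular value of $\rho_i$ on each manifold $O_i\cap\bigcap_{j\in J}H_j$, $J\subset\{1,\dots,i-1\}$. This preserves independence.

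Let $\Sigma=\bigcup\Sigma_i$. Each point of $E_i$ lies in $\Sigma_i$ or in some $A_j$, so it reaches $\Sigma$ at a time $|t|\le S+1$. This proves 2).

A trajectory segment of length $S$ meets each $\Sigma_i$ at most once. If $i$ is the largest index met, the corresponding point of $\Sigma_i$ lies in $C_j$ for every other index $j$ met. So the segment meets $\Sigma$ at most $n+1$ times.

The discs are compact, disjoint and transverse to $f$. Hence 1) holds on their interiors for small $b$, and successive visits to them are uniformly separated in time. By compactness, the bound $n+1$ persists on a small neighborhood $D$ of $\Sigma$ in $\bigcup\operatorname{int}D_i$. ∎

The second ingredient is a family of functions that increase at locally constant speed along the flow. Its distortion must depend on $n$ alone.

**Lemma 3.** *There is $c_n\in(0,1)$ with the following property. For each compact $K$ containing no equilibrium, there are smooth compactly supported functions $\Theta_j$ and $\chi_j\ge0$, $1\le j\le2n$, such that $D\dot\Theta_j=0$ wherever $\chi_j>0$, and*
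$$\|v\|_y:=\max_j\chi_j(y)|D\Theta_j(y)v|$$
*is at most $|v|$ for all $y$ and at least $c_n|v|$ for $y\in K$.*

*Proof.* Fix vectors $\ell_1,\dots,\ell_{2n}$ of length $1/2$, any $n$ of which are independent. Choose $c_n\in(0,1)$ so that $\max_{j\in J}|\langle\ell_j,v\rangle|\ge2c_n|v|$ whenever $|J|=n$.

For $p\in K$, the map $u+sf(p)\mapsto\varphi_s(p+u)$, with $u\perp f(p)$, has derivative $\mathrm{Id}$ at $0$. Its local inverse $Y$ has constant $\dot Y$, and $\|DY-\mathrm{Id}\|\le c_n$ near $p$. For small $\delta$, every cube $Q$ of side $\delta$ that meets $K$ lies in the domain of such a chart $Y_Q$.

Consider the $2n$ grids of side $\delta$, the $j$th being shifted by $\frac{j\delta}{2n}(1,\dots,1)$. The *core* of a cube consists of its points at distance at least $\delta/4n$ from its walls. Each coordinate of a point is closer than $\delta/4n$ to the walls of at most one grid. So every point lies in a core for at least $n$ grids.

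On each cube $Q$ of the $j$th grid that meets $K$, let $\chi_j\le1$ equal $1$ on the core and have support in the interior. Let $\Theta_j=\langle\ell_j,Y_Q\rangle$ near that support, and cut it off inside $Q$. Both bounds follow from the choice of $c_n$. ∎

We now combine the two ingredients. It is essential below that $C_1$ does not depend on $K$.

**Lemma 4.** *Let $g$ be a growth bound with constant $C_0$, and let $\varepsilon>0$. There are $T=T(n,C_0,\varepsilon)$ and $C_1$ such that every compact $K\subset X\setminus P_T$ admits $4n$ smooth variables, a gauge $q$ on them, and a continuous $\kappa\ge0$ with these properties:*

1. *on $K$, the gauge has slope $g+\kappa$, and $C_1^{-1}|v|\le q(x,v)\le C_1|v|$;*
2. *$\int_s^t\kappa(\varphi_ux)\,du\le\varepsilon(t-s+T)$ for all $x$ and all $s\le t$.*

*Proof.* Set
$$M=C_0/c_n,\quad S=\max\{1,\,2M(n+1)/\varepsilon\},\quad T=2S+2,\quad R=2S+5.$$
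Apply Lemma 2 to $K'=\varphi_{[0,1]}(K)$ and Lemma 3 to $\varphi_{[0,R+1]}(K)$. Both sets lie in $X\setminus P_T$. We use the coordinates $(y,s)$ on the flow box about $D$. Choose smooth compactly supported $\rho_0,\rho_1,\rho_2:D\to[0,1]$ with $\rho_0=1$ on $\Sigma$ and $\rho_{i+1}=1$ on $\operatorname{supp}\rho_i$.

*Reference times.* Let $k=\rho_0(y)k_0(s)$ on the flow box and $k=0$ elsewhere, where $k_0\ge0$ is smooth, is supported in $(0,b)$ and has integral $1$. Then $\int_0^Rk(\varphi_ux)\,du\ge1$ for $x\in K'$. Take a smooth nonincreasing $\beta$ with $\beta(0)=1$ and $\beta=0$ on $[1,\infty)$, and define
$$\tau(x)=\int_0^R\beta\Big(\int_0^tk(\varphi_ux)\,du\Big)dt\in[0,R].$$
Differentiating along the flow gives
$$1+\dot\tau(x)=\beta\Big(\int_0^Rk(\varphi_ux)\,du\Big)-k(x)\int_0^R\beta'\Big(\int_0^tk(\varphi_ux)\,du\Big)dt. \tag{6}$$
Thus $1+\dot\tau\ge0$ everywhere, with equality at the points of $K'$ where $k=0$. Put $\tau_1=\tau$ and $\tau_2=3b+\tau\circ\varphi_{3b}$. Then
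$$\tau_2(x)-\tau_1(x)=\int_0^{3b}(1+\dot\tau)(\varphi_ux)\,du\ge0. \tag{7}$$

*Variables.* For $i=1,2$ and $1\le j\le 2n$, let $y_i(x)=\varphi_{\tau_i(x)}x$ and
$$h_{ij}(x)=\Theta_j(y_i(x))-\tau_i(x)\,\dot\Theta_j(y_i(x)).$$
Write $D\varphi_{\tau_i}$ for $D\varphi_t(x)$ evaluated at $t=\tau_i(x)$, so that $Dy_i=D\varphi_{\tau_i}+f(y_i)D\tau_i$. Wherever $\chi_j(y_i)>0$ we have $D\dot\Theta_j(y_i)=0$, and the two terms containing $D\tau_i$ cancel:
$$Dh_{ij}=D\Theta_j(y_i)\,D\varphi_{\tau_i}.$$
This removes all dependence on the size of $D\tau_i$. Consequently
$$q_i(x,v)=e^{-I(0,\tau_i(x))}\,\|D\varphi_{\tau_i}v\|_{y_i}$$
is a gauge on the variables $h_{ij}$. Since $0\le\tau_i\le R+1$, it satisfies the two-sided bound in 1), with $C_1$ depending only on $n$, $R$, $\max_X|g|$ and $\max_X\|Df\|$.

By (7), the growth bound applied at $y_1\in X$, and Lemma 3,
$$q_2\le Mq_1\quad\text{on }K. \tag{8}$$
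Moreover,
$$q_i(\varphi_tx,D\varphi_tv)=e^{I(0,t)}\,Q\big(t+\tau_i(\varphi_tx)\big),\qquad Q(u)=e^{-I(0,u)}\|D\varphi_uv\|_{\varphi_ux},$$
and $Q$ is locally Lipschitz. Hence $q_i$ has derivative $gq_i$ along the flow wherever $1+\dot\tau_i=0$.

*Handover.* Let $\alpha_1$ be smooth, rise from $0$ to $1$ on $[-b,0]$, equal $1$ on $[0,b]$, and fall to $0$ on $[b,2b]$. Let $\alpha_2$ do the same on $[-2b,-b]$, $[-b,2b]$ and $[2b,3b]$. Both vanish elsewhere. Set
$$a_1=1-\rho_1(y)\alpha_1(s),\qquad a_2=\rho_2(y)\alpha_2(s),$$
with $a_1=1$ and $a_2=0$ off the flow box. Then $\max\{a_1,a_2\}=1$, so $q=\max\{a_1q_1,a_2q_2\}$ also satisfies the two-sided bound. At $x\in K$:

- If $a_1>0$, then $k(x)=0$. If $a_2>0$, then $k(\varphi_{3b}x)=0$. By (6), $a_i>0$ therefore implies $1+\dot\tau_i=0$.
- If $\dot a_2>0$, then $-2b<s<-b$. So $a_1=1$, and $q_2\le Mq$ by (8).
- If $\dot a_1>0$, then $b<s<2b$ and $a_2=1$. Also $k=0$ on $\varphi_{[0,3b]}(x)$, so $\tau_1=\tau_2$ by (6) and (7). Hence $q_1=q_2=q$.

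It follows that $q$ has slope $g+\kappa$ on $K$, where $\kappa=M(\dot a_1^++\dot a_2^+)$.

Each passage through the region $|s|\le3b$ contributes at most $2M$ to the integral of $\kappa$. By Lemma 2, a time interval of length $\ell$ meets at most $(n+1)(\ell/S+2)$ passages. Since $2M(n+1)\le\varepsilon S$, property 2) follows. ∎

This reduces the problem to the short closed orbits.

**Proposition 1.** *Let $g$, $\varepsilon$ and $T$ be as in Lemma 4. Suppose that $\psi^0=(x,h_1,\dots,h_d)$ has a gauge $q_0$ with slope $g+\varepsilon$ on $P_T$. Then $\psi^0$ extends, by $4n$ smooth variables, to a lift with rate $g+5\varepsilon$.*

*Proof.* By Remark 1, $q_0$ has slope $g+2\varepsilon$ on a compact neighborhood $U$ of $P_T$. Choose $C_2\ge C_1$ with $C_2^{-1}\le q_0\le C_2$ on all tangents over $U$.

Let $S'=2C_2^2/\varepsilon$. Since $P_T$ is compact and invariant, there is a smooth $\chi:\mathbb R^n\to[0,1]$, equal to $1$ near $P_T$, with $\varphi_{[-S',0]}(\operatorname{supp}\chi)\subset U$. The function
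$$u=\frac1{S'}\int_0^{S'}\chi\circ\varphi_t\,dt$$
equals $1$ near $P_T$, vanishes off $U$, and satisfies $|\dot u|\le1/S'$. If $P_T$ is empty, take $u=0$.

Apply Lemma 4 to the closure $K$ of $\{x\in X:u(x)<1\}$, and call the resulting gauge $q_*$. On the combined variables, let
$$q=\max\{uq_0,\ (1-u)q_*\}.$$
If $x\in X$ and $\dot u(x)\ne0$, then $0<u(x)<1$, so $x\in U\cap K$. There $q\ge1/(2C_2)$ on tangents, and hence $|\dot u|\max\{q_0,q_*\}\le\varepsilon q$. By the product rule, $q$ has slope $g+\kappa+3\varepsilon$ on $X$.

Lemma 1 gives a lift with rate $g+\kappa+4\varepsilon$. By property 2) of Lemma 4, this lift also has rate $g+5\varepsilon$. ∎

### C. At closed orbits

Near a periodic orbit, good coordinates for the Poincaré map suffice.

**Lemma 5.** *Let $O$ be a periodic orbit of least period $p$ through $x_0$, with Poincaré map $\Pi$ on a section at $x_0$. Let $\sigma$ be continuous, with $\gamma:=\int_0^p\sigma(\varphi_sx_0)\,ds>0$. Suppose $\theta$ is a bi-Lipschitz map of the section into $\mathbb R^d$ such that, near $x_0$,*
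$$|\theta(\Pi y)-\theta(\Pi y')|_\infty\le e^\gamma|\theta(y)-\theta(y')|_\infty .$$
*Then some $2(d+1)$ variables carry a gauge with slope $\sigma$ on $O$. The variables and weights can be supported in any neighborhood of $O$, and the variables are smooth if $\theta$ is.*

*Proof.* Use the local coordinates $(s,y)\mapsto\varphi_sy$, and let $Z=(\eta s,\theta(y))$. This map is bi-Lipschitz, and $\dot Z$ is constant. If $t_\Pi$ is the return time, then $(s,y)$ and $(s-t_\Pi(y),\Pi y)$ represent the same point. Since $\gamma>0$, for small $\eta>0$ the corresponding transition
$$(\eta s,\theta(y))\mapsto\big(\eta s-\eta t_\Pi(y),\ \theta(\Pi y)\big) \tag{9}$$
has sup-norm Lipschitz constant at most $e^\gamma$.

The arcs $s\in[0,0.8p]$ and $s\in[0.5p,1.3p]$ of $O$ are embedded. Each gives a block of $d+1$ variables: the components of $Z$ on a thin tube about the arc, multiplied by a cutoff equal to $1$ near the arc.

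Let $\chi$ be smooth, increase strictly from $0$ to $1$ on $[0,0.1p]$, equal $1$ on $[0.1p,0.7p]$, fall to $0$ on $[0.7p,0.8p]$, and vanish elsewhere. With $W(s)=\exp\int_0^s\sigma(\varphi_ux_0)\,du$, give the blocks the weights $W(s)\chi(s)$ and $W(s)\chi(s-p/2)$, cut off in $y$.

The gauge is positive on tangents over $O$, and $e'=0$ in any block of positive weight. It therefore suffices to show that a block never attains the maximum while its factor $\chi$ has positive derivative.

For the second block this happens when $0.5p<s<0.6p$. There the first block has the same entries and a larger weight. For the first block it happens when $0<s<0.1p$. There the second block sits at parameter $s+p$ and has weight $e^\gamma W(s)$. It is strictly larger, by (9) and because $\chi(s)<1$. ∎

**Theorem 1.** *Let Assumption 1 hold. For every growth bound $g$ and every $\varepsilon>0$, there is a lift with $7n$ states and rate $g+\varepsilon$. In particular, there is a lift with $7n$ states and rate $\lambda+\varepsilon$.*

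*Proof.* Take $T$ from Lemma 4. A hyperbolic closed orbit has a neighborhood that contains no other complete trajectory. Closed orbits of period at most $T$ through nearby points stay in that neighborhood. So the compact set $P_T$ consists of finitely many orbits. On each of them we construct a gauge with slope $g+\varepsilon$, using at most $2n$ variables.

At an equilibrium $x^*$, the growth bound gives $\operatorname{Re}\nu_i\le g(x^*)$. On a periodic orbit, the eigenvalues of $D\varphi_p$ are $1$ and the $\nu_i$. With $\sigma=g+\varepsilon$ in Lemma 5, the growth bound thus gives $\max\{1,|\nu_i|\}<e^\gamma$.

Suppose the spectrum is real. Choose linear coordinates in which the linear part is triangular with small off-diagonal entries. At an equilibrium, these coordinates with unit weights have slope $g+\varepsilon$. At a periodic orbit they serve as $\theta$ in Lemma 5, with $d=n-1$.

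Suppose instead that the orbit is nonresonant. Sternberg's theorem gives smooth real and complex coordinates $\zeta_i$ in which the dynamics are $\dot\zeta_i=\nu_i\zeta_i$, respectively $\zeta_i\mapsto\nu_i\zeta_i$. For real $c$, define
$$\mathcal S_c(\zeta)=\zeta e^{-ic\log|\zeta|},\qquad\mathcal S_c(0)=0. \tag{10}$$
This map has Lipschitz constant at most $1+|c|$ and inverse $\mathcal S_{-c}$. Direct substitution gives
$$\mathcal S_c(e^{\nu t}\zeta)=e^{t\operatorname{Re}\nu}\mathcal S_c(\zeta)\quad\text{if }c=\frac{\operatorname{Im}\nu}{\operatorname{Re}\nu},\qquad \mathcal S_c(\nu\zeta)=|\nu|\,\mathcal S_c(\zeta)\quad\text{if }c=\frac{\arg\nu}{\log|\nu|}.$$
Hyperbolicity makes the denominators nonzero. Apply the appropriate map to each complex coordinate, and take real and imaginary parts. In the resulting bi-Lipschitz coordinates the dynamics are linear, real and diagonal. At an equilibrium, these coordinates are variables after a cutoff, and unit weights have slope $\max_i\operatorname{Re}\nu_i$. At a periodic orbit they serve as $\theta$ in Lemma 5.

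Give the constructions for different orbits disjoint supports, pad them with zeros, and add them. This yields $\psi^0$ with $3n$ components and a gauge with slope $g+\varepsilon$ on $P_T$. Proposition 1 gives a lift with $7n$ states and rate $g+5\varepsilon$. As $\varepsilon$ is arbitrary and every constant above $\lambda$ is a growth bound, both claims follow. ∎

Without Assumption 1, the excess can still be localized. Let $L=\max_X\|Df\|_\infty$.

**Theorem 2.** *Let $f$ be any smooth vector field, let $g$ be a growth bound, and let $\varepsilon>0$. There is $T$ such that, for every continuous $\tilde g\ge g$ with $\tilde g\ge L$ on $P_T$, there is a lift with $5n$ states, smooth variables and rate $\tilde g+\varepsilon$. One may take $\tilde g=g$ outside any given neighborhood of $P_T$.*

*Proof.* The function $\tilde g$ is a growth bound with the same constant $C_0$ as $g$. So $T=T(n,C_0,\varepsilon/5)$ does not depend on $\tilde g$. The map $\psi^0(x)=x$ with unit weights has slope $L\le\tilde g$ on $P_T$. Apply Proposition 1. ∎

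For an ergodic invariant probability measure $m$ on $X$, the largest Lyapunov exponent is
$$\lambda(m)=\inf_{S>0}\frac1S\int\log\|D\varphi_S\|\,dm .$$

**Corollary 1.** *Let $f$ be any smooth vector field, and let $m$ be ergodic and not carried by a closed orbit. For every $\varepsilon>0$, there is a lift with $5n$ states and smooth variables whose rate has time average at most $\lambda(m)+\varepsilon$ along every trajectory in $X$ that equidistributes to $m$.*

*Proof.* Choose $S$ so that $g=\frac1S\log\|D\varphi_S\|$ satisfies $\int g\,dm\le\lambda(m)+\varepsilon/3$. For each $s\in[0,S)$, submultiplicativity gives
$$\log\|D\varphi_t(x)\|\le C+S\sum_{k\ge0:\ s+kS\le t}g(\varphi_{s+kS}x),$$
with $C$ independent of $s$, $t\ge 0$ and $x\in X$. Averaging over $s$ shows that $g$ is a growth bound.

Apply Theorem 2 with $\varepsilon/3$. Ergodicity gives $m(P_T)=0$, so $\tilde g$ can be chosen with $\int(\tilde g-g)\,dm\le\varepsilon/3$. ∎

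## V. The Cost of Differentiable Variables

The only nonsmooth variables in Theorem 1 come from (10). We now show that nonsmoothness cannot be avoided, whatever $G$ is chosen.

**Theorem 3.**

1. *Let $x^*\in X$ be an equilibrium with an eigenvalue $\alpha+i\omega$, $\omega\ne0$. If a lift with $N$ states has rate $g$, and $\psi$ is differentiable at $x^*$, then*
$$g(x^*)\ge\alpha+|\omega|\tan\frac{\pi}{2N}.$$
2. *Suppose all closed orbits in $X$ are hyperbolic. There is $C$, depending on $f$ and $X$, such that for every $N\ge7n$ some lift with $N$ states and smooth variables has rate $\lambda+C/N$.*

*Proof.* 1) Translate so that $\psi(x^*)=0$; then $G(0)=0$. Let $B_s(t)$ solve (2) with $\Delta=0$ and $B_s(0)=[-s,s]^N$. Let $L_G$ be a sup-norm Lipschitz constant of $G$ near $0$. On bounded time intervals and for small $s$, each face of $B_s(t)$ is at distance between $se^{-L_Gt}$ and $se^{L_Gt}$ from $0$, and has speed at most $L_Gse^{L_Gt}$.

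By the Arzelà–Ascoli theorem, $B_s(t)/s$ converges locally uniformly along a sequence $s\to0$. The limit $B_0(t)$ has locally Lipschitz corners and contains $0$ in its interior. By (3), its width is $O(e^{g(x^*)t})$.

Let $A=Df(x^*)$. Choose an $A$-invariant plane $V$ and an inner product on it for which $A|_V=\alpha\,\mathrm{Id}+\omega J$, where $J$ is a quarter turn. Since $D\psi(x^*)$ is injective,
$$Q(t)=\{v\in V:\ D\psi(x^*)v\in B_0(t)\}$$
is a polygon with at most $2N$ sides. Its area $\mathcal A(t)$ is positive and is $O(e^{2g(x^*)t})$.

If $v\in Q(t)$ and $0<\vartheta<1$, then $\psi(x^*+s\vartheta v)\in B_s(t)$ for small $s$ in the sequence. Hence $\psi(\varphi_u(x^*+s\vartheta v))\in B_s(t+u)$ for $u\ge0$. Dividing by $s$ and passing to the limit gives
$$e^{uA}Q(t)\subset Q(t+u). \tag{11}$$

Write $Q(t)=\{v:\langle n_j,v\rangle\le d_j(t)\text{ for all }j\}$, with fixed distinct unit normals $n_j$ and locally Lipschitz $d_j>0$. Let $\ell_j\ge0$ be the side lengths. Then $\dot{\mathcal A}=\sum_j\ell_j\dot d_j$ almost everywhere. If $\ell_j>0$, then (11) shows that $\dot d_j$ is at least the maximum of $\langle n_j,Av\rangle$ on side $j$. This maximum exceeds the mean on that side by $|\omega|\ell_j/2$. The divergence theorem gives
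$$\dot{\mathcal A}\ge2\alpha\mathcal A+\frac{|\omega|}2\sum_j\ell_j^2 .$$
A $k$-gon has squared perimeter at least $4k\tan(\pi/k)$ times its area. By the Cauchy–Schwarz inequality, $\sum_j\ell_j^2\ge4\tan(\pi/2N)\,\mathcal A$. Therefore
$$\dot{\mathcal A}\ge2\Big(\alpha+|\omega|\tan\frac\pi{2N}\Big)\mathcal A,$$
and the claim follows.

2) Let $k=\lfloor N/n\rfloor-5\ge2$. At each closed orbit, put the linear part in real Jordan form with small off-diagonal blocks. Replace each complex coordinate $\zeta$ by the $k$ functions $\operatorname{Re}(e^{-i\pi j/k}\zeta)$, $0\le j<k$. Their sup norm has a regular $2k$-gon as its unit ball. In this norm, $\dot\zeta=\nu\zeta$ has slope $\operatorname{Re}\nu+|\operatorname{Im}\nu|\tan(\pi/2k)$, and multiplication by $\nu$ has norm at most $|\nu|/\cos(\pi/2k)$.

As before, each $P_T$ consists of finitely many orbits. In particular, there are finitely many equilibria and the periods are bounded below. Using Lemma 5, we obtain on every closed orbit a gauge on at most $kn$ smooth variables with slope $g=\lambda+C'/k$. Here $C'>0$ is independent of $k$ and of the orbit.

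Proposition 1 with $\varepsilon=1/k$ gives rate $\lambda+(C'+5)/k$ with $(k+5)n\le N$ states. Zero variables in $\psi^0$ make up the difference. Finally, $k\ge N/(4n)$. ∎

## VI. Examples

**Example 1.** Identify $\mathbb R^2$ with $\mathbb C$ and consider
$$\dot x=(-1+100i)x+w,$$
with $w^\circ=0$ and $X$ the unit disc. Here $\lambda=-1$, whereas the tight boxes in the original coordinates grow like $e^{99t}$. By Theorem 3, a differentiable lift with negative rate needs $100\tan(\pi/2N)<1$, that is, $N\ge158$.

Now append the complex variable $\theta=\mathcal S_{-100}(x)$, and define $G$ by
$$\dot x=-2x+(1+100i)\,\mathcal S_{100}(\theta),\qquad\dot\theta=-\theta .$$
On the graph of $\theta$ this agrees with the nominal dynamics. In (2), the widths of the two blocks satisfy
$$\dot W_\theta=-W_\theta+2\Delta,\qquad \dot W_x\le-2W_x+CW_\theta+2\Delta$$
for a constant $C$. So this lift has four states and rate $-1$.

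**Example 2.** The Lorenz system with its classical parameters has an attractor that carries an ergodic SRB measure $m$ [19]. Let $X$ be a compact forward invariant neighborhood of the attractor. For every $\varepsilon>0$, Corollary 1 gives a lift with $15$ states whose small boxes grow with exponent at most $\lambda(m)+\varepsilon$ along every trajectory in $X$ that equidistributes to $m$.

## VII. Discussion and Conclusion

By [1], mixed monotonicity places no restriction on a Lipschitz system. Theorem 1 shows that, for generic smooth systems, it also costs arbitrarily little in growth rate, at a dimension linear in $n$. Proposition 1 locates the difficulty: long and chaotic trajectories can always be handled with $4n$ smooth variables, so any remaining obstruction lies on equilibria and short periodic orbits. For differentiable lifts such an obstruction exists, and generically Lipschitz lifts remove it.

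These are existence results about exponents. The variables are built from the flow, and the constants $C$ and $1/r$ in (3) may be very large. The rate is that of the nominal system, so the estimate is informative for small initial sets and small disturbances. We have not shown that $7n$ is optimal. It also remains open whether $O(n)$ Lipschitz variables give the uniform rate $\lambda+\varepsilon$ when Assumption 1 fails.
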